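# A Square-Root Law for Coordinating Multiple Agents over Uncertain Workflows

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much time cooperating agents must lose because they do not know how their tasks will unfold. Each of $m$ tasks is a sequence of unit-time steps. Each step needs a particular agent, who is revealed only when the preceding step is finished. A task may return to an agent any number of times, and its route does not depend on when its steps are performed.

Let $c$ bound the expected maximum load of an agent and $d$ the expected maximum length of a task. For independent routes with known laws, we give a policy that concludes all tasks in expected time $O(c+d+\sqrt{cd\log m})$. This is within a factor $O(\sqrt{\log m})$ of a scheduler that knows every outcome in advance. We also construct independent tasks on which every policy loses a factor $\Omega(\sqrt{\log m}/\log\log m)$. The worst-case price of uncertainty is therefore $(\log m)^{1/2+o(1)}$.

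For arbitrary unknown routes obeying known bounds $c$ and $d$, a model-free policy attains the same upper bound with an extra term $d\log d$. In that setting the square-root term is necessary up to a constant factor whenever $c+d\le\sqrt{cd\log m}\le cd$.

**Keywords:** multiagent system, coordination, task-oriented environment, stochastic job shop, congestion and dilation.

## 1. Introduction

In a task-oriented environment, agents interfere with one another because their tasks compete for the same devices. Chen, Yang, He and Goh [4] model such environments by tasks that evolve independently and whose methods have uncertain outcomes. Their example is a pathology lab, in which samples pass between devices managed by different agents. They propose learning algorithms based on averaging and state aggregation, and study their convergence. This leaves a more basic question: *how well can any policy coordinate the agents when the course of each task is uncertain?*

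We answer this question for the length of an episode, that is, the time until all tasks have concluded. Two lower bounds hold even with perfect foresight. One is the *congestion* $C$, the largest amount of work required of one agent. The other is the *dilation* $D$, the length of the longest task.

The standard way to coordinate without foresight is to delay the tasks at random [9, 11]. It gives episodes of length $O(C+D\log(mD))$ or, with other parameters, loses a factor $O(\log(mD)/\log\log(mD))$ against $C+D$. We know of no better published bound for unknown routes that may revisit agents.

We show that the correct exponent of the logarithm is one half. All results concern tasks made of consecutive unit-time steps whose routes do not depend on timing.

1. For independent tasks with known laws, an explicit policy comes within a factor $O(\sqrt{\log m})$ of the clairvoyant optimum in expectation. The factor depends neither on the number of agents nor on the lengths of the tasks.
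2. There are independent tasks on which every policy loses a factor $\Omega(\sqrt{\log m}/\log\log m)$. The policy may be centralized, know the model exactly, and use unlimited computation. No amount of learning removes this loss.
3. If only bounds on $C$ and $D$ are known, the same law holds up to an additive $D\log D$ in the upper bound, and the lower bound has no $\log\log m$ loss.

The square root comes from a trade-off. Cut each task into pieces of $\tau$ steps. We show that a round of length $O(C)$ completes any given piece except with probability $e^{-\Omega(C/\tau)}$, however large $\tau$ is. A task needs $D/\tau$ successful rounds, and the unluckiest task wastes about $\tau\log m/C$ more. The total time $CD/\tau+\tau\log m$ is smallest at $\tau=\sqrt{CD/\log m}$.

Section 2 gives the model. Section 3 states the results and describes the algorithms. Section 4 proves the upper bounds and Section 5 the lower bounds. Section 6 discusses related work, and Section 7 concludes.

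## 2. Modeling agent coordination

### 2.1. Tasks and routes

There are finitely many agents and $m\ge2$ tasks. The *route* of a task is a nonempty finite sequence $r=(r(1),\dots,r(\ell_r))$ of agents. Step $i$ must be performed by agent $r(i)$, and it enables step $i+1$. An interruptible method that lasts $w$ time units is a run of $w$ steps at one agent.[^1] Random durations, failed attempts, rework and early conclusion are all expressed by making the route random.

Write $p_a(r)$ for the number of steps of $r$ at agent $a$, and $r_j$ for the route of task $j$. Congestion and dilation are the random variables

$$C=\max_a\sum_j p_a(r_j),\qquad D=\max_j\ell_{r_j}.$$

### 2.2. Agent coordination as a decision process

*2.2.1. The system state.* At each integer time, the agents know the steps performed so far. For each task they also know either that it has concluded or which agent its next step needs.

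*2.2.2. Agents' decisions.* In each slot $[u,u+1)$, every agent performs at most one of the steps that are enabled at time $u$. A *policy* makes these choices from the observed history and its own random bits.

*2.2.3. The quality of the decisions.* The *makespan* is the time at which the last task concludes. We write $\mathrm{OPT}$ for the smallest makespan achievable when all routes are known in advance. Thus $\mathrm{OPT}\ge\max(C,D)$.

A policy is *non-idling* if every agent works whenever a step is waiting for it. Under such a policy each step is finished within $C$ slots of being enabled, so the makespan is at most $CD$.

## 3. Agent coordination under uncertainty

### 3.1. Objectives and basic assumptions

We use three assumptions.

**A1** The routes do not depend on the times at which steps are performed.

**A2** The routes of different tasks are independent.

**A3** The policy knows the law of each route.

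Under A1, a task may still choose among exchangeable methods by any fixed rule that looks only at its own history. What is being coordinated is the order in which agents serve the tasks. Assumption A1 is in force throughout, and all constants hidden by $O$ and $\Omega$ are absolute.

**Theorem 1.** *Assume A1–A3, and let $c\ge E[C]$ and $d\ge E[D]$ be integers. There is a policy with expected makespan*

$$O\big(c+d+\sqrt{cd\ln m}\big).$$

For the lower bounds, let $m\ge32$ and put $\Lambda=\lfloor(\log_2m)/5\rfloor$. We consider positive integers $c,d$ with

$$cd\ge\Lambda,\qquad \max(c/d,\;d/c)\le\Lambda. \tag{1}$$

This is the range in which the square-root term matters. Outside it, $\sqrt{cd\Lambda}$ is either larger than $cd$ or smaller than $\max(c,d)$.

**Theorem 2.** *Under (1), there is a system of $m$ tasks satisfying A1–A3 such that*

1. *in every realization, $C\le c$, $D\le d$ and $\mathrm{OPT}=O(c+d)$;*
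2. *under every policy, the makespan is at least $\sqrt{cd\Lambda}/(32\log_2(2\Lambda))$ with probability at least $1/2$.*

Define the *price of uncertainty* $P(m)$ as the supremum, over systems of $m$ tasks satisfying A1–A3 with $E[D]<\infty$, of the best expected makespan of a policy divided by $E[\mathrm{OPT}]$.

**Corollary.** $\;\Omega(\sqrt{\log m}/\log\log m)\le P(m)\le O(\sqrt{\log m})$.

*Proof.* For the upper bound, apply Theorem 1 with $c=d=\lceil E[\mathrm{OPT}]\rceil$. For the lower bound, apply Theorem 2 with $c=d=\Lambda$. □

The last result dispenses with A2 and A3.

**Theorem 3.** *Let the routes be arbitrary, fixed in advance, and unknown.*

1. *Given only integers $c\ge C$ and $d\ge D$, a randomized policy achieves expected makespan $O(c+d\ln(2d)+\sqrt{cd\ln m})$.*
2. *Under (1), for every randomized policy there are routes with $C\le2c$ and $D\le d$ on which its makespan is at least $\sqrt{cd\Lambda}/32$ with probability at least $1/2$.*

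### 3.2. Overview of the algorithms

The policy of Theorem 1 has two levels, for which we borrow the names used in [4]. The *coarse-grained* algorithm divides time into rounds. In a round with piece length $\tau$, the *piece* of an unconcluded task consists of its next $\tau$ steps, or all remaining steps if there are fewer. The *fine-grained* algorithm runs one round and tries to complete every piece.

Given the history at the start of a round, the pieces are independent, and the law of each is determined by the observed prefix of its route. Indeed, once the random choices of the policy are fixed, the history constrains each route only by specifying a prefix. Probabilities within a round are conditional on this history.

### 3.3. Coarse-grained algorithm

The algorithm runs stages $i=0,1,\dots$ until all tasks have concluded. Stage $i$ uses $c_i=2^ic$ and $d_i=2^id$.

If $c_id_i<\ln m$, the stage runs a non-idling policy for $c_id_i$ slots. Otherwise it sets

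$$L=8c_i,\quad \tau=\min\Big\{c_i,\Big\lceil\sqrt{c_id_i/\ln m}\Big\rceil\Big\},\quad k=\lceil d_i/\tau\rceil,\quad f=k+\lceil \tau\ln m/L\rceil, \tag{2}$$

and repeats the following $k+f$ times.

**S1** If the expected number of steps that the current pieces require of some agent exceeds $L$, abandon the stage.

**S2** Otherwise run one round of the fine-grained algorithm with parameters $L$ and $\tau$.

All progress is kept between rounds and between stages.

### 3.4. Fine-grained algorithm

The round is guided by a virtual system in continuous time, in which the real pieces are mixed with simulated ones. Put

$$T=12L,\qquad \theta=2T,\qquad \lambda=(\ln2)/T.$$

Label each possible piece with the task it belongs to. If task $j$ has piece $r$ with probability $\mu_j(r)$, put $\lambda_r=\lambda\mu_j(r)$. The test in S1 gives

$$\rho_a:=\sum_r\lambda_rp_a(r)\le\lambda L<\tfrac1{16}\quad\text{for every agent }a. \tag{3}$$

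*The flow.* A *token* is a pair $(r,x)$, where $r$ is a piece and $x$ is a real position. If $i-1\le x<i$ for some $1\le i\le\ell_r$, the token is *at* agent $r(i)$. Otherwise it is *outside*. Let $N_a$ be the number of tokens at $a$. Tokens at $a$ advance at speed $1/N_a$, and tokens outside advance at speed $1$.

*The initial law.* Give a configuration of tokens the weight

$$\Phi=\prod_aN_a!\,.$$

For $0\le t\le\theta$, consider the Poisson process in which tokens with piece $r$ have intensity $\lambda_r$ on $[t-\theta,\ell_r+t)$. Let $\nu_t$ be the law whose density with respect to this process is proportional to $\Phi$.

Under the Poisson process the $N_a$ are independent Poisson variables with means $\rho_a$, and the weight cancels their factorials. Hence $\nu_t$ has the following explicit description.

- The $N_a$ are independent, with $\Pr(N_a=N)=(1-\rho_a)\rho_a^N$.
- Given these counts, each token at $a$ independently has piece $r$ with probability $\lambda_rp_a(r)/\rho_a$. Its position is uniform among the positions of $r$ at $a$.
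- The outside tokens form an independent Poisson process with the original intensity.

*Inserting the real tasks.* A round consists of two *passes* of $\theta$ slots each, so it lasts $48L$ slots. Each pass runs the flow from a configuration with law $\nu_0$.

Under $\nu_0$, the number of tokens of task $j$ in $[-T,0)$ is Poisson with mean $\ln2$, so it is zero with probability exactly $1/2$. Each task tosses a fair coin to choose one pass. In that pass, the positions of its tokens in $[-T,0)$ are drawn conditionally on there being at least one. In the other pass it has no token there.

In the chosen pass, the foremost of these tokens is *real*: it carries the actual, still unknown, piece of the task. All other tokens are sampled independently of the actual pieces, as $\nu_0$ prescribes. The actual pieces are independent and have the laws $\mu_j$. Therefore each pass, considered alone, starts from $\nu_0$, and every unconcluded task has exactly one real token in the round.

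*Performing real steps.* A real step *arrives* when its token reaches the start of that step. At each integer time of the pass, every agent starts the earliest-arrived real step that it has not yet performed, if there is one.

### 3.5. Model-free algorithm

For Theorem 3, use a non-idling policy if $cd<\ln m$. Otherwise set

$$H=\Big\lceil\max\big\{2,\ \ln d,\ \sqrt{c\ln m/d}\big\}\Big\rceil,\qquad \tau=\lceil55c/H\rceil.$$

A round now consists of $2\tau$ *phases* of $H$ slots. Each unconcluded task draws a delay $\delta$ uniformly from $\{0,\dots,\tau-1\}$ and requests step $i$ of its piece in phase $\delta+i$. An agent with at most $H$ requests in a phase serves them all. Otherwise it refuses them all, and the refused tasks stop for the rest of the round. Rounds are repeated until all tasks have concluded.

## 4. Theoretical analysis of the algorithms

We establish three facts about a round: the flow preserves its law, the real agents keep up with the flow, and a real token is unlikely to be late. Theorems 1 and 3(1) then follow by counting unsuccessful rounds.

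The first fact is a finite-window form of the product-form theorem for processor-sharing networks [2, 3, 8]. We give a direct proof.

**Proposition 1.** *If the configuration has law $\nu_0$ at time $0$, it has law $\nu_t$ at every time $t\in[0,\theta]$.*

*Proof.* Fix the number $q$ of tokens and their pieces, of lengths $\ell_1,\dots,\ell_q$. The flow is then a map $\varphi_t$ of $\mathbb R^q$. The hyperplanes $x_i=b$, with $b\in\{0,\dots,\ell_i\}$, cut $\mathbb R^q$ into finitely many boxes. In each box the velocity is constant and all its coordinates are positive. A trajectory therefore crosses each hyperplane at most once and can be retraced uniquely. So $\varphi_t$ is a piecewise affine bijection.

The starting points of trajectories that cross two hyperplanes simultaneously form a finite union of sets of dimension at most $q-1$. We may ignore them.

Suppose a trajectory crosses $x_i=b$, with velocity $v$ before the crossing and $v'$ after it. Over a short time $\varepsilon$ containing the crossing, nearby points move by

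$$y\mapsto y+\varepsilon v+(v'-v)\big(\varepsilon-(b-y_i)/v_i\big).$$

This map has determinant $v_i'/v_i$. On either side of the hyperplane, $\Phi$ times the speed of token $i$ equals the weight of the configuration with token $i$ deleted. Hence $v'_i/v_i=\Phi_{\rm before}/\Phi_{\rm after}$. Multiplying over all crossings gives

$$\det D\varphi_t(x)=\Phi(x)/\Phi(\varphi_t(x)).$$

Thus $\varphi_t$ preserves the measure $\Phi(x)\,dx$.

Let $y=\varphi_t(x)$. All speeds lie in $(0,1]$, outside tokens have speed $1$, and $t\le\theta$. Consequently $x_i\ge-\theta$ if and only if $y_i\ge t-\theta$. Likewise $x_i<\ell_i$ if and only if $y_i<\ell_i+t$. So $\varphi_t$ maps $\prod_i[-\theta,\ell_i)$ onto $\prod_i[t-\theta,\ell_i+t)$.

For the given pieces, the two Poisson processes have the same constant density on these two boxes. Summing over $q$ and over the pieces proves the claim. □

**Proposition 2.** *A pass is a feasible policy. If a real token reaches the end of its piece by time $\theta$, the piece is completed during the pass.*

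*Proof.* For the analysis, let the flow and the service rule continue indefinitely. Consider a real step whose token reaches the end of that step at time $z$. Suppose the step is performed in slot $u$. We claim that $u+1\le\lceil z\rceil$.

Let $u-h,\dots,u$ be the maximal run of consecutive slots ending at $u$ in which its agent is busy. The $h+1$ steps performed in these slots all arrived after time $u-h-1$, and none arrived later than the step under consideration. Tokens at one agent advance equally fast, so all these steps have ended in the flow by time $z$. The total speed of the tokens at an agent is at most $1$. Hence $z>(u-h-1)+(h+1)=u$, which proves the claim.

The next step of the same task arrives at time $z$, so it is not started before $\lceil z\rceil$. The steps of each task are therefore performed in order.

The decisions at an integer time $u$ depend only on the flow up to time $u$. By the claim, every real step that has ended in the flow by then has also been performed, so the agent of the following step is known. The policy thus uses only observed information. The last assertion follows from the claim because $\theta$ is an integer. □

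**Proposition 3.** *Let $\tau\le L$, and suppose that the test in S1 is passed. Then each task fails to complete its piece in the round with probability at most $e^{-6L/\tau}$.*

*Proof.* Put $\beta=T/(2\tau)=6L/\tau\ge6$, and call an agent *crowded* when $N_a\ge\beta$.

The real token of task $j$ reaches position $0$ by time $T$. If the piece is not completed, Proposition 2 shows that this token is at agents throughout $[T,2T]$. It covers a distance of at most $\tau$ there, so it spends time at most $\beta\tau=T/2$ at agents that are not crowded. Hence it spends time at least $T/2$ at crowded agents.

Let $\rho_{a,j}$ be the contribution of task $j$ to $\rho_a$, so that $\sum_a\rho_{a,j}\le\lambda\tau$. By Proposition 1 and (3), at any time of either pass the expected number of tokens of task $j$ at crowded agents is

$$\sum_{a:\rho_a>0}\frac{\rho_{a,j}}{\rho_a}\sum_{N\ge\beta}N(1-\rho_a)\rho_a^N\ \le\ \lambda\tau\sum_{N\ge\beta}N\,16^{1-N}\ \le\ 19\,\lambda\tau\,8^{-\beta}.$$

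The last step uses $N\le2^N$. Integrate over the two passes, whose total length is $4T$, and apply Markov's inequality. The failure probability is at most

$$\frac{4T}{T/2}\cdot19\,\lambda\tau\,8^{-\beta}=\frac{76\ln2}{\beta}\,8^{-\beta}\le9\cdot8^{-\beta}\le e^{-\beta}.\qquad\square$$

*Proof of Theorem 1.* Put $B=c+d+\sqrt{cd\ln m}$.

*Length of a stage.* A non-idling stage lasts $c_id_i\le\sqrt{c_id_i\ln m}\le2^iB$ slots. Any other stage lasts at most

$$48L(k+f)\le48\,(3L+2Ld_i/\tau+\tau\ln m).$$

By (2), $Ld_i/\tau\le8(d_i+\sqrt{c_id_i\ln m})$. Since $c_id_i\ge\ln m$, we also have $\tau\ln m\le2\sqrt{c_id_i\ln m}$. So stage $i$ lasts $O(2^iB)$ slots.

*Abandoned stages.* Suppose S1 abandons stage $i$ because of agent $a$. Given the history, the number $Y$ of steps that the current pieces require of $a$ has mean $y>8c_i$. It is a sum of independent variables in $[0,c_i]$, so its variance is at most $c_iy\le y^2/8$. By Chebyshev's inequality, $Y>y/2>c_i$ with conditional probability at least $1/2$. Since $C\ge Y$ and a stage is abandoned at most once,

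$$\Pr(\text{stage }i\text{ is abandoned})\le2\Pr(C>c_i).$$

*Unsuccessful rounds.* Proposition 3 applies conditionally on the history before each round. Since $f\ge k$ and $L\ge\tau$, a given task fails in $f$ or more rounds of a stage with conditional probability at most

$$2^{k+f}e^{-6fL/\tau}\le e^{-4fL/\tau}\le m^{-4}.$$

This happens to some task with conditional probability at most $m^{-3}\le1/8$. If it happens to no task, the stage is not abandoned, and $D\le d_i$, then every task concludes in the stage. A non-idling stage concludes every task whenever $C\le c_i$ and $D\le d_i$.

*Summing over stages.* Let $X=\max(C/c,D/d)$, so that $E[X]\le2$. Let $e_i$ be the probability that stage $i$ is entered. We have shown that

$$e_{i+1}\le3\Pr(X>2^i)+e_i/8.$$

Moreover $\sum_i2^i\Pr(X>2^i)\le2E[X]\le4$. Every partial sum $S$ of $\sum_i2^ie_i$ therefore satisfies $S\le1+24+S/4$, so $S<34$. The expected makespan is $O(B)$. □

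*Proof of Theorem 3(1).* If $cd<\ln m$, the makespan is at most $cd\le\sqrt{cd\ln m}$. Assume $cd\ge\ln m$.

Fix the history before a round, one task, its delay, and one step of its piece. This determines an agent and a phase. Count the other tasks whose delays would place a step at that agent in that phase if no task were ever refused. The count is a sum of independent indicators with mean at most $c/\tau\le H/55$. It is at least $H$ with probability at most $(e/55)^H\le e^{-3H}$. A piece has at most $d\le e^H$ steps, so the task fails in the round with probability at most $e^{-2H}$.

Put $k=\lceil d/\tau\rceil$ and $f=k+\lceil2\ln m/H\rceil$. A given task is unconcluded after $k+f$ rounds with probability at most

$$2^{k+f}e^{-2Hf}\le e^{-Hf}\le m^{-2}.$$

These rounds last

$$2\tau H(k+f)\le4dH+6\tau H+4\tau\ln m=O\big(c+d\ln(2d)+\sqrt{cd\ln m}\big)$$

slots. Whatever the past, a block of $k+f$ rounds concludes all tasks with probability at least $1/2$. The expected number of blocks is at most two. □

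## 5. Lower bounds: a lab that cannot be coordinated

We first build a small *cell* of tasks that defeats any given policy with small but positive probability. We then take enough independent cells. The clairvoyant bound uses the following result of Leighton, Maggs and Rao.

**Theorem 4** ([9]). *Suppose all routes are known, all steps have unit length, and no task has two steps at the same agent. Then there is a schedule of length $O(C+D)$.*

Given (1), put $w=\lceil\sqrt{cd/\Lambda}\,\rceil$. Then $w\le\min(c,d)$ and $w\le2\sqrt{cd/\Lambda}$. Let $s=2^h$ be the largest power of two not exceeding $c/w$, and let $k=\lfloor d/w\rfloor$. We have

$$sw\le c,\qquad kw\le d,\qquad sk\le\Lambda,\qquad skw\ge\frac{cd}{4w}\ge\frac{\sqrt{cd\Lambda}}8. \tag{4}$$

A cell contains $s$ tasks. Each task has $k$ methods, and each method consists of $w$ steps at one agent. Policies may interrupt methods between steps.

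### 5.1. A cell of independent tasks

Divide $[0,2ksw)$ into $2k$ half-open intervals of length $sw$, called *roots*. Bisect each root repeatedly down to length $w$. This gives $2k$ binary trees of intervals, each with $h+1$ levels. The cell has one agent for each interval.

Call a set of intervals *rooted* if it contains the parent of each of its non-root members. An *admissible route* performs one method at each member of a rooted set of size $k$. The members are taken in order of left endpoint, with longer intervals first in case of a tie.

Such a set is specified by $2k$ bits for the roots and two bits for the children of each member. So there are at most $16^k$ admissible routes. Each task independently draws one of them uniformly.

**Proposition 4.** *For every deterministic policy on the cell, there are admissible routes on which its makespan is at least $t^*=skw/(4h+4)$.*

*Proof.* We construct the routes while running the policy. Whenever the next method of a task must be revealed at a time $t<t^*$, we assign it to *the longest interval containing $t$ that this task has not yet been assigned*. This includes the first method, at $t=0$.

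The rule is well defined. Earlier assignments of the task were made at times at most $t-w$, so the interval of length $w$ containing $t$ is still available.

The set assigned to a task is rooted at all times, by the choice of the longest interval. An earlier interval either lies to the left of the new one or contains it. It cannot be contained in the new one, since the earlier set was rooted. So the intervals appear in the required order.

The rule uses only the first $k$ trees, because $t^*<ksw$. We complete any route that is still too short with distinct roots from the last $k$ trees, in increasing order. The resulting routes are admissible, and the policy behaves on them before time $t^*$ exactly as in the construction.

We claim that the rule assigns at most $2|I|/w$ methods to any interval $I$. A root receives at most $s=|I|/w$. Now let $I$ have parent $I^+$. A task assigned to $I$ at time $t\in I$ has finished its method at $I^+$ by time $t$. Agent $I^+$ has no work before the left endpoint of $I^+$, so by time $t$ it has finished at most $|I^+|/w=2|I|/w$ methods. This proves the claim. Each tree therefore receives at most $2s(h+1)$ methods.

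Suppose all tasks conclude at a time $z<t^*$. Then all $sk$ methods were assigned by the rule, within the first $\lceil z/(sw)\rceil$ trees. All tasks start at the first root, so $z\ge sw$. Hence

$$sk\le2s(h+1)\Big\lceil\frac z{sw}\Big\rceil\le\frac{4(h+1)z}{w}.$$

This gives $z\ge t^*$, a contradiction. □

### 5.2. A cell of dependent tasks

For Theorem 3 we keep only the $2k$ roots and allow a task to use a root repeatedly. Let $\mathcal F$ be the set of $s$-tuples of routes in which each route is a nondecreasing sequence of $k$ roots and each root receives at most $2s$ methods in total. Then

$$|\mathcal F|\le\binom{3k-1}{k}^s\le16^{sk}.$$

The cell draws its routes uniformly from $\mathcal F$.

**Proposition 5.** *For every deterministic policy on this cell, some member of $\mathcal F$ gives makespan at least $t^*=skw/4$.*

*Proof.* Assign every method revealed at a time $t<t^*$ to the root containing $t$. Complete the routes as in Proposition 4.

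A root receives at most $s$ first visits. Each repeated visit follows the completion of a method at that agent during its own interval, and there are at most $s$ such completions. So the tuple lies in $\mathcal F$.

If all tasks concluded at a time $z<t^*$, we would have $z\ge sw$ and $sk\le2s\lceil z/(sw)\rceil\le4z/w$. This is a contradiction. □

This rule looks only at the clock, and its analysis works for any $s$, $k$ and $w$. Taking $w=1$, $s=c$ and $k=d$ shows why A1 is needed. Routes that depend on the time can force makespan $cd/4$ with only $c$ tasks, while $C\le2c$ and $D\le d$.

### 5.3. Many cells

*Proof of Theorems 2 and 3(2).* Take $M=16^{sk}$ independent cells with disjoint sets of agents. They contain $sM\le32^{sk}\le32^\Lambda\le m$ tasks. Add one-step tasks at private agents to bring the total to $m$.

For a single cell, let $V$ be the largest conditional probability of concluding before $t^*$, given its history so far. This is a finite decision problem, so a deterministic policy attains the maximum. Every possible tuple of routes has probability at least $1/M$. By Proposition 4 or 5, before anything has been observed we have $V\le1-1/M$.

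Now run any policy on the whole system. Given the joint history and the current decisions, the next observations of different cells are independent. In each cell the expected next value of $V$ is at most its current value. Hence the product of the $M$ values is a supermartingale. Its final value is the indicator that all cells conclude before $t^*$. That event therefore has probability at most

$$(1-1/M)^M<1/2.$$

For the cells of Section 5.1, (4) gives $C\le c$, $D\le d$ and

$$t^*\ge\frac{\sqrt{cd\Lambda}}{32\log_2(2\Lambda)}.$$

No task has two methods at one agent. Theorem 4, applied with $w$ as the unit of time, gives $\mathrm{OPT}=O((s+k)w)=O(c+d)$. This proves Theorem 2.

For the cells of Section 5.2, we have $C\le2c$, $D\le d$ and $t^*\ge\sqrt{cd\Lambda}/32$. By averaging, some fixed choice of routes makes the given randomized policy take time at least $t^*$ with probability at least $1/2$. This proves Theorem 3(2). □

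## 6. Related work

Random delays go back to Leighton, Maggs and Rao [9] and were developed for job shops by Shmoys, Stein and Wein [11]. One round of our model-free algorithm is their procedure. The difference is that we apply it to pieces, use phases too short to protect every task, and spread the failures over many rounds.

For routes that never repeat an agent, Ostrovsky and Rabani [10] give a local protocol of length $O(C+D+\log^{1+\epsilon}N)$, where $N$ is the size of the instance. Theorem 2 shows that such an additive bound is impossible once methods may last several slots. Our lower bound $\sqrt{cd\log m}/\log\log m$ grows linearly when $c$ and $d$ are scaled together.

Stochastic scheduling has mostly been studied under other assumptions. Dai and Weiss [6] consider many jobs following fixed routes with random processing times. Crutchfield et al. [5] consider chains of unreliable jobs that may be assigned to different machines. Their benchmark is the best policy, and their guarantee for chains is slightly worse than logarithmic. Their model includes a choice of machines, which ours does not.

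Two ingredients of the fine-grained algorithm are classical. The product form behind Proposition 1 is due to Baskett et al. [3] and Kelly [8], with general service laws treated by Barbour [2]. The comparison between first-come-first-served and equal sharing in Proposition 2 follows the idea used for dynamic packet routing by Stamoulis and Tsitsiklis [12] and by Harchol-Balter and Wolfe [7]. We use these tools for a finite batch of uncertain tasks by inserting the tasks into a simulated stationary system. The final averaging step in Section 5.3 is Yao's principle [13].

### 6.1. Equivalent approaches

In scheduling terms, our model is a preemptive job shop whose routes are revealed online. Even when the routes are known, the best published general ratio known to us is $O(\log n/\log\log n)$ for $n$ machines, due to Bansal, Kimbrel and Sviridenko [1]. Our lower bounds do not apply to known routes. They measure the cost of missing information.

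The fine-grained algorithm also parallels two features of [4]. The learning rule there averages over the available methods, and equal sharing is the fluid form of choosing among them uniformly. Its fourth aggregation assumption asks for a one-to-one correspondence between the states of different blocks, so that the distribution inside a block is maintained. Proposition 1 supplies a property of this kind for aggregation by queue lengths. The flow is a measure-preserving bijection, and given the numbers $N_a$, the tokens at the agents have the same law at all times.

## 7. Conclusion

For independent sequential tasks with known laws and routes that do not depend on timing, the worst-case factor by which uncertainty lengthens an episode is $(\log m)^{1/2+o(1)}$. The upper bound is attained by an explicit policy that only shares each agent equally in a simulation. The lower bound holds for every policy, including an optimal one.

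Two gaps remain. For independent tasks, the bounds on the price of uncertainty differ by a factor $\log\log m$. For model-free policies, we do not know whether the term $d\log d$ is necessary. Our results concern the makespan. They do not cover the discounted reward used in [4], tasks with concurrent branches, or the joint optimization of timing and the choice of methods.

## Notes

[^1]: If methods cannot be interrupted and last between $1$ and $p$ time units, treat each method as one step and give every slot length $p$. The upper bounds then hold with an extra factor $p$.
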